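# Minwise Hashing in Expected Linear Time with Chernoff Bounds up to a Negligible Term

Claude

*Autonomous unpublished manuscript*

## Abstract

A MinHash sketch of length $N$ estimates Jaccard Similarity without bias and with Chernoff-type error bounds. For binary vectors with at most $\psi$ ones, the fastest published algorithms with these guarantees take $O(\psi+N\log N)$ expected time. We remove the logarithm using nested XOR masks.

Assume fully random constant-time hash functions, fix $\varepsilon\in(0,1)$, and let $N$ be a sufficiently large power of two. Our sketch takes $O(\psi+N)$ expected time, every coordinate is an exact MinHash, and the standard multiplicative Chernoff bound holds up to an additive $\exp(-N^{1-\varepsilon})$. Masks drawn from an expander eliminate the additive term, in expected time $O(\psi+N\log\log N)$. A third version needs no idealised hashing. In dimension $d$ it uses $O((\psi+N)^{\varepsilon}+\log d)$ random bits and $O(\psi+N)$ expected time. Its bias and additive term are at most $N^{-C}$ for any fixed $C$, and the constant in its Chernoff exponent is smaller. No assumption is made on the positions of the ones.

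**Keywords:** Minwise Hashing, Binary Data, Jaccard Similarity, Concentration Bounds.

## 1. Introduction

Documents, click histories and shopping baskets are commonly stored as binary vectors of very high dimension with few non-zero entries. Large collections of such vectors are compared through short sketches. The standard sketch for Jaccard Similarity is MinHash (Broder et al., 1998). Two MinHash sketches agree in any given coordinate with probability exactly equal to the similarity, and the number of agreements obeys the Chernoff bound. The second property is what permits a union bound over many pairs.

Computing $N$ coordinates separately takes $O(\psi N)$ time for a vector with $\psi$ ones, whereas reading the input and writing the output take $O(\psi+N)$. Dahlgaard et al. (2017) kept both properties in expected time $O(\psi+N\log N)$. To our knowledge this is still the best published bound for sketches with both properties. This work concerns the remaining logarithm.

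**Where the logarithm comes from.** Fast algorithms let each non-zero index throw darts at $N$ bins, and give each bin to the index that hits it first. An empty bin cannot be abandoned without introducing bias. Filling all bins takes about $N\log N$ darts, nearly all of which land in bins that are already taken.

**Why masks help.** Pratap et al. (2020) proposed random XOR masks as cheap substitutes for random permutations, and suggested that they might speed up MinHash. They also asked for masking schemes that use less randomness and do not need the ones of the input to be well spread.

We use masks to derive each dart from an earlier dart of the same index. A run of consecutive darts then stays in a small region, and can be skipped in one step when that region is full. This makes the darts strongly dependent, so the main task is to show that the Chernoff bound survives.

### 1.1. Our Contribution

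We call the resulting algorithm NestHash. Two definitions are needed to state its guarantees.

**Definition 1.** *We identify $\mathbf u\in\{0,1\}^d$ with its set of non-zero indices, which is assumed non-empty and is given as a list. The vector is $\psi$-sparse if $|\mathbf u|\le\psi$.*

**Definition 2.** *A minwise sketch of length $N$ is a random map $S=(S_1,\dots,S_N)$ in which $S_i(\mathbf u)$ is the first element of $\mathbf u$ in a uniformly random ordering of $\{1,\dots,d\}$. The orderings do not depend on $\mathbf u$, but may depend on each other. For a pair $\mathbf u,\mathbf v$ we write*
$$X=|\{i:S_i(\mathbf u)=S_i(\mathbf v)\}|,\qquad \mu=N\cdot \mathrm{JS}(\mathbf u,\mathbf v).$$

Every minwise sketch satisfies $\mathbb EX=\mu$. We work on a word RAM with words of $\Omega(\log(dN))$ bits. In the customary *ideal hashing model*, the machine can also evaluate fully random hash functions in constant time. Their values are words, or uniform reals in $[0,1)$ that are only compared.

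**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $N$ be a sufficiently large power of two. In the ideal hashing model there is a minwise sketch of length $N$, computable for every $\psi$-sparse vector in expected time $O(\psi+N)$, such that for all $\mathbf u,\mathbf v$ and $\delta>0$,*
$$\Pr[|X-\mu|\ge\delta\mu]\le 2e^{-\min(\delta,\delta^2)\mu/3}+e^{-N^{1-\varepsilon}}.$$
*The same bound holds with $X,\mu$ replaced by $N-X,\,N-\mu$.*

The running time is optimal, and the first term is the textbook bound for $N$ independent permutations. The next theorem removes the second term and covers arbitrary coordinate-wise events.

**Theorem 4.** *Fix $\eta\in(0,1/40]$. Let $N$ be sufficiently large, and let $\kappa\ge1$, possibly depending on $N$. In the ideal hashing model there is a minwise sketch of length $N$, computable for every $\psi$-sparse vector in expected time*
$$O\big(\psi+N+(N\log\log N)/\kappa\big),$$
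*with the following property. Let $X_i\in\{0,1\}$ be determined by the map $S_i$, and let $p_i=\mathbb EX_i$. For $|\theta|\le1/\kappa$ and $\gamma=e^\theta-1$,*
$$\mathbb E\,e^{\theta\sum_iX_i}\le\prod_i\big(1+\gamma p_i+\eta\gamma^2p_i(1-p_i)\big).\tag{1}$$
*In particular, $\Pr[|X-\mu|\ge\delta\mu]\le2e^{-\min(\delta,\delta^2)\mu/3}$ for all $\delta>0$ when $\kappa=1$, and for $0<\delta\le1/\kappa$ in general.*

Independent coordinates would give equality in (1) with $\eta=0$. Our last theorem bounds the number of random bits and assumes no ideal hash functions.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$ and an integer $C\ge1$. Let $N$ be a sufficiently large power of two and let $\psi\le d$ be given. There is a sketch of length $N$ for $\psi$-sparse vectors that uses $O((\psi+N)^\varepsilon+\log d)$ random bits and takes expected time $O(\psi+N)$, including the generation of its hash functions. For every $\psi$-sparse pair, each coordinate agrees with probability within $N^{-C}$ of $\mathrm{JS}(\mathbf u,\mathbf v)$, and for $0<\delta\le1$,*
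$$\Pr[|X-\mu|\ge\delta\mu]\le8e^{-\delta^2\mu/400}+N^{-C}.$$

**Table 1:** Expected compression time and concentration. All rows except the last assume ideal hashing.

| Algorithm | Compression time | Chernoff-type bound |
|---|---|---|
| MinHash (Broder et al., 1998) | $O(\psi N)$ | yes |
| Fast densification (Mai et al., 2019) | $O(\psi+N\log N)$ | no |
| Fast similarity sketching (Dahlgaard et al., 2017) | $O(\psi+N\log N)$ | yes |
| Theorem 3 | $O(\psi+N)$ | up to $e^{-N^{1-\varepsilon}}$ |
| Theorem 4, $\kappa=1$ | $O(\psi+N\log\log N)$ | yes |
| Theorem 4, $\kappa=\log\log N$ | $O(\psi+N)$ | for $\delta\le1/\log\log N$ |
| Theorem 5 | $O(\psi+N)$ | up to $N^{-C}$ |

One permutation hashing (Li et al., 2012) throws a single dart per index, and densification fills the empty bins by copying (Shrivastava, 2017; Mai et al., 2019; Jia et al., 2021). Two indices share their only bin with probability $1/N$, and one of them is then lost. On small sets these methods therefore make a constant error with probability $\Omega(1/N)$. The fast weighted sketches of Ertl (2020), Christiani (2020) and Qi et al. (2020) all have a term of order at least $N\log N$ in their time bounds. Pratap et al. (2020) use $O(\psi\log\psi\log d)$ random bits for a different goal, the exact preservation of similarities on well-spread data.

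Several ingredients of our construction are borrowed. The rounds of darts are those of Dahlgaard et al. (2017). Searching backwards from empty bins is familiar from densification. The recursive doubling of masks follows the generators of Nisan (1992) and Impagliazzo et al. (1994).

### 1.2. Applicability of our results

**Ranking and duplicate detection.** A union bound over $m$ pairs needs failure probability about $1/m$ per pair. Theorem 3 provides this with the usual sketch length whenever $\log m\ll N^{1-\varepsilon}$. Theorem 4 with $\kappa=1$ provides it for every $m$.

**Several measures from one sketch.** Suppose $|\mathbf u|$ is stored with the sketch, and write $J=\mathrm{JS}(\mathbf u,\mathbf v)$. The Inner Product equals $(|\mathbf u|+|\mathbf v|)J/(1+J)$, and it determines the Cosine Similarity. The Hamming Distance equals $(|\mathbf u|+|\mathbf v|)(1-J)/(1+J)$. Relative error bounds for $J$ and $1-J$ thus give relative error bounds for all of these measures.

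**Distributed sketching.** Machines that share the short seed of Theorem 5 produce comparable sketches without further communication.

## 2. Background

| Notation | Meaning |
|---|---|
| $N$ | number of bins, equal to the sketch length |
| $\mathrm{JS}(\mathbf u,\mathbf v)$ | $\lvert\mathbf u\cap\mathbf v\rvert/\lvert\mathbf u\cup\mathbf v\rvert$ |
| $\Gamma$ | the set of bins, a group of order $N$ |
| $L$, $D$ | number of mask levels, and $D=2^L$ |
| $\mathcal M_\ell$ | multiset of masks of level $\ell$ |
| $P_{x,t}$ | bin hit by index $x$ in round $t$ |
| $\gamma$ | $e^\theta-1$ |

**Fast similarity sketching (Dahlgaard et al., 2017).** In each round, every index throws one dart at a uniformly random bin. Random offsets break ties within a round, and each bin keeps its earliest dart. Apart from a final step that guarantees termination, this is the construction of Subsection 3.1 with $L=0$.

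**Known tools.** We use four published results.

**Fact 6** (Boucheron et al., 2013, Theorem 6.6). *Let $Z$ be a bounded function of finitely many independent variables, and let $Z_v$ be any bounded function of all of them except the $v$-th. With $\phi(y)=e^y-1-y$,*
$$\lambda\mathbb E[Ze^{\lambda Z}]-\mathbb E[e^{\lambda Z}]\ln\mathbb E[e^{\lambda Z}]\le\sum_v\mathbb E\big[e^{\lambda Z}\phi(-\lambda(Z-Z_v))\big].$$

**Fact 7** (Selberg's theorem; see Lubotzky, 1994, Section 4.4). *The Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$ with generators $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$ have a spectral gap bounded below independently of the prime $p$.*

**Fact 8** (Siegel, 2004; Thorup, 2013). *For constants $\varepsilon,C'>0$ there is $\varepsilon'>0$ such that, for large $\nu$, there is a random function from $\{1,\dots,\nu^{C'}\}$ to $O(\log\nu)$-bit strings with the following properties. It is generated with $O(\nu^\varepsilon)$ random bits and time, and evaluated in constant time. Conditioned on an event of probability at least $1-\nu^{-C'}$, its values are uniform and $\nu^{\varepsilon'}$-wise independent.*

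**Fact 9** (Braverman, 2010). *Consider an AND/OR/NOT circuit of unbounded fan-in, constant depth and size $s$. Its acceptance probability changes by at most $\zeta$ when its uniform input bits are replaced by $(\log(s/\zeta))^{O(1)}$-wise independent ones. The exponent depends only on the depth.*

We also record the usual Chernoff calculation, with some slack.

**Proposition 10.** *Let $X\ge0$, $\delta>0$ and $\delta_0=\min(\delta,1)$. Suppose that for both $\theta=\ln(1+\delta_0)$ and $\theta=-\delta_0$,*
$$\mathbb Ee^{\theta X}\le\exp\big(\mu(\gamma+(\gamma^2+\theta^2)/40)\big).$$
*Then $\Pr[|X-\mu|\ge\delta\mu]\le2e^{-\min(\delta,\delta^2)\mu/3}$.*

**Proof** We may assume $\mu>0$. For both values of $\theta$ we have $\gamma^2,\theta^2\le\delta_0^2$. Apply Markov's inequality.

For $\delta\le1$, the upper tail has exponent at most $\mu(\delta-(1+\delta)\ln(1+\delta)+\delta^2/20)$. This is at most $-\mu\delta^2/3$, because $(1+\delta)\ln(1+\delta)-\delta\ge(2\ln2-1)\delta^2$. The lower tail has exponent at most $-\mu\delta^2(1/2-1/20)$, because $e^{-\delta}-1\le-\delta+\delta^2/2$.

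For $\delta>1$ the lower tail is empty, and the upper tail has exponent at most $\mu(1.05-(1+\delta)\ln2)\le-\mu\delta/3$. ∎

## 3. Detailed Results

### 3.1. NestHash Details

Let $\mathcal M_1,\dots,\mathcal M_L$ be non-empty multisets in $\Gamma$. Define $Q_0=\{1\}$ and $Q_\ell=Q_{\ell-1}\cup\mathcal M_\ell Q_{\ell-1}$. We always require
$$Q_{\ell-1}\cap\mathcal M_\ell Q_{\ell-1}=\emptyset\qquad(1\le\ell\le L).\tag{2}$$
Each index $x$ throws one dart in each round $t=0,1,2,\dots$. All the random choices below are independent hash values of $(x,t)$.

**Step 1:** If $D$ divides $t$, choose $P_{x,t}$ uniformly from $\Gamma$.

**Step 2:** Otherwise $t$ is an odd multiple of $2^{\ell-1}$ for some $1\le\ell\le L$. Choose a uniform mask $m\in\mathcal M_\ell$ and set
$$P_{x,t}=P_{x,\,t-2^{\ell-1}}\cdot m.$$

**Step 3:** The dart arrives at time $t+U_{x,t}$, where the offset $U_{x,t}$ is uniform in $[0,1)$. Let $S_i(\mathbf u)$ be the index in $\mathbf u$ whose dart reaches bin $i$ first.

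An *$\ell$-run* is a range of rounds $[c,c+2^\ell)$ with $2^\ell\mid c$ and $0\le\ell\le L$. An $L$-run is called an *epoch*, and the $D$ darts of one index in one epoch form a *volley*. Volleys are independent, and identically distributed up to a shift in time.

**Observation 11.** *Each $P_{x,t}$ is uniform. The darts of $x$ in an $\ell$-run starting at $c$ land in distinct bins of $P_{x,c}Q_\ell$. The map $S$ is a minwise sketch.*

**Proof** Multiplication by an independent mask preserves uniformity. By induction, the two halves of the run land in $P_{x,c}Q_{\ell-1}$ and $P_{x,c}\mathcal M_\ell Q_{\ell-1}$, which are disjoint by (2). For a fixed bin, the first arrival times of the indices are independent, identically distributed, continuous and almost surely finite. Their order is therefore uniform. ∎

**Computing the sketch.** Let $n=|\mathbf u|$. Put $w_\ell=\lceil\log_2|Q_\ell|\rceil$ for $0\le\ell\le L$, and $w_{L+1}=\lceil\log_2N\rceil$. Set $T_\ell=\lceil3w_\ell N/n\rceil$, so that $T_0=0$.

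We first group the indices of $\mathbf u$ by the value of $P_{x,0}$. Throughout, we maintain the earliest recorded dart of each bin and a linked list of the empty bins. For $\ell=0,\dots,L$, phase $\ell$ handles the rounds in $[T_\ell,T_{\ell+1})$, if there are any. Let $R_\ell$ be the set of bins that are empty after $T_\ell$ rounds. The phase marks the set $K_\ell=R_\ell Q_\ell^{-1}$. It then treats in order the $\ell$-runs $[c,c+2^\ell)$ that meet its rounds:

1. If $c\ge T_\ell$, compute and store the array $(P_{x,c})_{x\in\mathbf u}$.
2. Find all $x$ with $P_{x,c}\in K_\ell$. For $c>0$, scan the array. For $c=0$, read the groups of the bins in $K_\ell$.
3. For these $x$ only, generate the whole run and record the darts that belong to the phase.

If empty bins remain after phase $L$, we throw all darts of the following rounds, one round at a time, until none remain.

**Lemma 12.** *Suppose that the sets $Q_\ell$ are given, and that group operations, indexing of bins and sampling of masks take constant time. Then the procedure computes $S(\mathbf u)$ in expected time*
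$$O\Big(n+N\sum_{\ell=1}^{L+1}w_\ell2^{-\ell}\Big).$$

**Proof** A dart of phase $\ell$ can win only a bin of $R_\ell$. If it lands in such a bin, Observation 11 gives $P_{x,c}\in K_\ell$, so the dart is generated. This proves correctness.

The arrays that the procedure needs are available. Indeed, a multiple of $2^\ell$ lying in a phase $\ell'\le\ell$ is also a multiple of $2^{\ell'}$, so its array is stored in that phase. Each new array therefore costs $O(n)$. Only arrays of the current epoch are used, and we locate them by $c\bmod D$.

Any $r$ specified darts of one volley hit a given bin with probability exactly $r/N$. Hence a bin is empty after $t$ rounds with probability at most $e^{-nt/N}$. Condition (2) gives $w_\ell\ge\ell$ for $\ell\le L$. So the expected cost of marking $K_\ell$ is of order
$$|Q_\ell|\,\mathbb E|R_\ell|\le2^{w_\ell}Ne^{-3w_\ell}\le N4^{-\ell}.$$

Fix $x$ and $c$. Let $R'\supseteq R_\ell$ be the set of bins that are empty after $T_\ell$ rounds when the volley containing dart $(x,c)$ is ignored. It is independent of $P_{x,c}$, and $\mathbb E|R'|\le Ne^{-(nT_\ell-D)/N}\le3Ne^{-3w_\ell}$. Thus
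$$\Pr[P_{x,c}\in K_\ell]\le3\cdot4^{-\ell},$$
and item 3 costs $O(n2^{-\ell})$ per run in expectation.

The run with $c=0$ therefore costs $O(N4^{-\ell}+n2^{-\ell})$. Every other run costs $O(n)$, and there are at most $(T_{\ell+1}-1)/2^\ell\le3w_{\ell+1}N/(n2^\ell)$ of them. Summing over $\ell$ gives the claimed bound for the phases.

After the last phase, each dart is computed from scratch in time $O(L+1)$. The expected cost of these rounds is of order at most
$$n(L+1)\sum_{t\ge T_{L+1}}Ne^{-nt/N}\le n(L+1)N^{-2}(1+N/n)=O(n+N).\qquad∎$$

**From one volley to many.** We now isolate the property of a volley that yields concentration. Write $(P_t,U_t)_{0\le t<D}$ for its bins and offsets.

**Definition 13.** *Let $V\subseteq\Gamma$. Volleys are $(\xi,\kappa)$-balanced on $V$ if*
$$\mathbb E\prod_t(1+\alpha_t)\le\exp\Big(\sum_t\mathbb E\alpha_t+\xi\sum_t\mathbb E\alpha_t^2\Big)$$
*whenever each $\alpha_t$ is a function of $(P_t,U_t)$ that vanishes for $P_t\notin V$ and satisfies $e^{-1/\kappa}\le1+\alpha_t\le e^{1/\kappa}$.*

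**Lemma 14.** *Let $\kappa\ge1$, $0<\eta\le1/2$ and $\xi+D/N\le\eta/200$. Suppose volleys are $(\xi,\kappa)$-balanced on $V$, and take any collection of the independent volleys. For $i\in V$, let $X_i\in\{0,1\}$ be determined by the owners and arrival times of the darts of this collection that land in bin $i$. Then (1), with $i$ ranging over $V$, holds for $|\theta|\le1/\kappa$.*

**Proof** Let $g(p)=1+\gamma p+\eta\gamma^2p(1-p)$. Since $\eta|\gamma|<1$, the function $g$ is monotone on $[0,1]$, with $g(0)=1$, $g(1)=e^\theta$ and $|g'|\le2|\gamma|$.

Reveal the volleys one at a time, and let $\pi_i$ be the current conditional expectation of $X_i$. We show that $\prod_ig(\pi_i)$ is a supermartingale. It is bounded, starts at the right side of (1), and converges to $e^{\theta\sum X_i}$, so this proves the lemma.

Condition on the past, and let $\pi_i'$ be the conditional expectation after one more volley. It depends on that volley only through whether and when the volley hits $i$. Let $\pi_i^0$ be its value when the volley misses $i$, and put
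$$\beta_i=g(\pi_i')/g(\pi_i^0)-1,\qquad v_i=\operatorname{Var}\pi_i',\qquad\rho=D/N.$$
Set $\alpha_t=\beta_{P_t}$ if $P_t\in V$, and $\alpha_t=0$ otherwise. The darts land in distinct bins, so the $\alpha_t$ meet the requirements of Definition 13. Consequently
$$\mathbb E\prod_ig(\pi_i')\le\prod_ig(\pi_i^0)\exp(\mathbb E\beta_i+\xi\mathbb E\beta_i^2).$$
Bin $i$ is hit with probability $\rho$, so $(\mathbb E\beta_i)^2\le\rho\,\mathbb E\beta_i^2$ and $|\mathbb E\beta_i|\le1/2$. Since $e^y\le(1+y)e^{y^2}$ for $y\ge-1/2$, the $i$-th factor is at most
$$\mathbb Eg(\pi_i')\cdot\exp\big((\xi+\rho)\mathbb E\beta_i^2\big).\tag{3}$$

The variable $\pi_i'-\pi_i^0$ also vanishes outside an event of probability $\rho$. Its second moment is therefore at most $v_i/(1-\rho)\le2v_i$. Using $g\ge1/e$, we get $\mathbb E\beta_i^2\le8e^2\gamma^2v_i\le60\gamma^2v_i$. On the other hand, $g$ is quadratic and $g\le e$, so
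$$\mathbb Eg(\pi_i')=g(\pi_i)-\eta\gamma^2v_i\le g(\pi_i)\exp(-\eta\gamma^2v_i/e).$$
As $60(\xi+\rho)\le\eta/e$, the quantity (3) is at most $g(\pi_i)$. ∎

**Nested XOR masks.** For the rest of this subsection, $\Gamma=\{0,\dots,N-1\}$ under bitwise XOR. Let $b=20$, let $D$ be the largest power of two not exceeding $(\varepsilon/3)\ln N$, and set
$$\mathcal M_\ell=\{m:2^{b\ell-1}\le m<2^{b\ell}\}.$$
We take $N$ large enough that $D\ge2$, $2^{bL}\le N$ and $D/N\le10^{-4}$. Since $Q_\ell\subseteq[0,2^{b\ell})$, the leading bit of the masks ensures (2).

These volleys are poor samplers of arbitrary sets, since each is confined to polylogarithmically many consecutive bins. We will only need them to be balanced on the bins of another volley.

**Lemma 15.** *Let $V$ be the set of bins of any fixed volley. Then volleys are $(24\cdot2^{-b},1)$-balanced on $V$.*

**Proof** An *$\ell$-block* is a set of $2^{b\ell}$ bins that agree outside their lowest $b\ell$ bits. A mask of level $\ell$ flips the highest of these bits and makes the others uniform. A volley can thus be generated from the top down, as follows.

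The epoch occupies a uniform $L$-block. When an $\ell$-run occupies an $\ell$-block, a fair coin assigns the two halves of the run to the two halves of the block. Each half of the run picks one of the $2^{b-1}$ available $(\ell-1)$-blocks, uniformly and independently, and the two then continue independently.

In particular, each half of an $\ell$-block contains at most one $(\ell-1)$-block that meets $V$. Put $r=2^{1-b}$. Let $1+z_\ell$ be the maximum, over $\ell$-blocks, of $\mathbb E\,4^{k}$, where $k$ counts the darts in $V$ of an $\ell$-run occupying that block. Then $z_0\le3$, and inductively
$$z_\ell\le(1+rz_{\ell-1})^2-1\le3rz_{\ell-1}\le z_{\ell-1}/2.$$

Let $k_t$ count the darts of the volley, other than dart $t$, that land in $V$. Conditioning on $(P_t,U_t)$ fixes only the choices along the path to dart $t$. The remaining darts form one run of each level $0,\dots,L-1$. These runs are conditionally independent, and each picks a uniform block in a prescribed half-block. Hence
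$$\mathbb E[4^{k_t}\mid P_t,U_t]\le\prod_{\ell<L}(1+rz_\ell)\le e^{6r}\le1+12r.\tag{4}$$

Now take $\alpha_t$ as in Definition 13. If $k\ge2$ darts land in $V$, then
$$\prod_t(1+\alpha_t)-1-\sum_t\alpha_t=\sum_{s<t}\alpha_s\alpha_t\prod_{j<s}(1+\alpha_j)\le\frac{k-1}{2}e^{k-2}\sum_t\alpha_t^2\le\sum_t(4^{k_t}-1)\alpha_t^2.$$
The last step uses that $k_t=k-1$ whenever $\alpha_t\ne0$. For $k\le1$ the first and last expressions are both zero. Take expectations, apply (4), and use $1+y\le e^y$. ∎

Fix a set $A$ of $n$ indices, and let $\eta=1/40$. Let $W_{x,j}\in[0,D]$ be the number of bins that $x$ wins in epoch $j$ when $A$ is sketched. These numbers sum to $N$.

**Corollary 16.** *For $|\theta|\le1$, we have $\mathbb Ee^{\theta W_{x,j}}\le\exp\big((\gamma+\eta\gamma^2)\,\mathbb EW_{x,j}\big)$.*

**Proof** Condition on the volley $(x,j)$, with bins $V$ and arrival times $\tau_t$. Its dart $t$ wins exactly when no other volley of $A$ reaches the same bin earlier. The probability $p(\tau_t)$ of this event does not depend on the bin, by Observation 11.

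Since $24\cdot2^{-20}+10^{-4}\le\eta/200$, Lemmas 14 and 15 apply to the other volleys. They bound the conditional expectation of $e^{\theta W_{x,j}}$ by $\prod_t\big(1+(\gamma+\eta\gamma^2)p(\tau_t)\big)$. The times $\tau_t$ are independent, and $\sum_t\mathbb Ep(\tau_t)=\mathbb EW_{x,j}$. Averaging over them gives the claim. ∎

The variables $W_{x,j}$ are dependent, so these bounds cannot be multiplied. We show instead that their empirical statistics are very stable.

**Lemma 17.** *Let $f:[0,D]^A\to\mathbb R$ be $1$-Lipschitz in the $\ell_1$ norm, with $f(0)=0$. Put $Z=\sum_jf\big((W_{x,j})_{x\in A}\big)$. Then for $0\le s\le4N$,*
$$\Pr[Z\ge\mathbb EZ+s]\le\exp\big(-s^2/(16DN)\big).$$

**Proof** First keep only finitely many initial epochs. Let $Z_v$ be the value of $Z$ after the volley $v$ is deleted. The deletion affects only the $W_v$ bins that $v$ had won. So $|Z-Z_v|\le2W_v\le2D$ and $\sum_v(Z-Z_v)^2\le4DN$.

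Let $0<\lambda\le1/(2D)$. Since $\phi(y)\le y^2$ for $|y|\le1$, Fact 6 gives
$$\frac{d}{d\lambda}\Big(\frac1\lambda\ln\mathbb Ee^{\lambda Z}\Big)\le4DN.$$
Integrating yields $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{4DN\lambda^2}$. We always have $|Z|\le N$, and almost surely $Z$ stops changing after finitely many epochs. The inequality therefore passes to the full process. Apply Markov's inequality with $\lambda=s/(8DN)$. ∎

**Proof of Theorem 3.** We have $w_\ell\le b\ell$ for $\ell\le L$, and $w_{L+1}/D=O(1/\varepsilon)$. The sets $Q_\ell$ have polylogarithmic size. Lemma 12 therefore gives expected time $O(\psi+N)$.

Let $A=\mathbf u\cup\mathbf v$ and $I=\mathbf u\cap\mathbf v$. The sketches agree in bin $i$ exactly when $S_i(A)\in I$, so
$$X=\sum_j\sum_{x\in I}W_{x,j}.$$
Permuting the volleys of one epoch among the indices of $A$ preserves the distribution of the process. It also preserves the number of bins won by each volley. Hence $X$ has the same distribution as
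$$X'=\sum_j\sum_{x\in I_j}W_{x,j},$$
where the $I_j$ are uniform $|I|$-element subsets of $A$, independent of each other and of all darts.

For $0<|\theta|\le1$ define
$$F(y)=n\ln\Big(\frac1n\sum_{x\in A}e^{\theta y_x}\Big)-\theta\sum_{x\in A}y_x,\qquad\Phi=\sum_jF\big((W_{x,j})_x\big).$$
By Maclaurin's inequality, the mean product of $|I|$ positive numbers sampled without replacement is at most the $|I|$-th power of the population mean. Since $|I|/n=\mu/N$, this gives
$$\mathbb E[e^{\theta X'}\mid W]\le\exp\big(\mu(\theta+\Phi/N)\big).\tag{5}$$
Jensen's inequality and Corollary 16 give
$$\mathbb E\Phi\le(\gamma+\eta\gamma^2-\theta)N.$$

We have $F(0)=0$, and on $[0,D]^A$,
$$\Big|\frac{\partial F}{\partial y_x}\Big|=|\theta|\,\Big|\frac{ne^{\theta y_x}}{\sum_{x'}e^{\theta y_{x'}}}-1\Big|\le|\theta|(e^{|\theta|D}-1)\le\theta^2e^D.$$
Apply Lemma 17 to $f=F/(\theta^2e^D)$ with $s=\eta Ne^{-D}$. As $e^{2D}\le N^{2\varepsilon/3}$, for large $N$ we obtain
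$$\Pr[\Phi\ge\mathbb E\Phi+\eta\theta^2N]\le\exp\Big(-\frac{\eta^2Ne^{-2D}}{16D}\Big)\le\tfrac12e^{-N^{1-\varepsilon}}.$$

Outside this event, the right side of (5) is at most $\exp(\mu(\gamma+\eta\gamma^2+\eta\theta^2))$. Exclude the event for the two values of $\theta$ in Proposition 10, and apply that proposition to $X'$ conditionally on $W$. This proves the bound for $X$. Replacing $I$ by $A\setminus I$ proves it for $N-X$. ∎

### 3.2. Removing the additive term

We now choose masks that make volleys balanced on all of $\Gamma$, so that Lemma 14 applies directly.

Let $\Gamma=\mathrm{SL}_2(\mathbb F_p)$. By Bertrand's postulate we can choose $p$ with $N\le|\Gamma|=p^3-p=O(N)$. Surplus coordinates are discarded, which amounts to setting $X_i=0$ for them. We may thus assume $N=|\Gamma|$.

Group operations take constant time. A matrix is determined by its first row and one further entry: the lower left if the upper left is non-zero, and the lower right otherwise. This indexes the bins in an array of size $p^3$.

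Take all lazy walks of a suitable constant length in the graph of Fact 7. Their products form a multiset $G$ of size $2^{C_0}$, with $C_0\ge1$ an absolute constant, such that $f\mapsto\mathbb E_{g\in G}f(\,\cdot\,g)$ has $L^2$ norm at most $1/2$ on functions of mean zero. Write $G^k$ for the multiset of $k$-fold products. Set
$$k_\ell=\lceil3\cdot2^\ell/\kappa\rceil+2\ell+\lceil\log_2(400/\eta)\rceil,\qquad\sigma_\ell=k_1+\dots+k_\ell.$$

Let $D$ be the largest power of two not exceeding $(\log_2N)/(100C_0)$. Since $\sigma_L\le6D+O(L^2)$, we have $2^{4C_0\sigma_L}\le\sqrt N$ for large $N$. Define
$$\mathcal M_\ell=s_\ell G^{k_\ell},\qquad\text{where } s_\ell\notin Q_{\ell-1}Q_{\ell-1}^{-1}(G^{k_\ell})^{-1}.$$
Inductively $|Q_\ell|\le2^{2C_0\sigma_\ell}$, so at most $\sqrt N$ elements are excluded and $s_\ell$ exists. Its choice is exactly condition (2). All these sets can be tabulated deterministically in $O(N)$ time.

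**Lemma 18.** *With these masks, volleys are $(\eta/400,\kappa)$-balanced on $\Gamma$.*

**Proof** For a run $Y$ put $\Pi_Y=\prod_{t\in Y}(1+\alpha_t)$ and $V_Y=\sum_{t\in Y}\mathbb E\alpha_t^2$. Let $Y$ have length $h=2^\ell\ge2$ and halves $Y_0,Y_1$. Let $f_a(i)$ be the expectation of $\Pi_{Y_a}$ given that the first dart of $Y_a$ lands in $i$. Then
$$\mathbb E\Pi_Y=\mathbb E[f_0(P)f_1(Pm)],$$
with $P\in\Gamma$ and $m\in\mathcal M_\ell$ uniform and independent. Averaging over $\mathcal M_\ell$ has norm at most $2^{-k_\ell}$ on functions of mean zero. Also $\operatorname{Var}f_a\le\|\Pi_{Y_a}-1\|_2^2$. Hence
$$\mathbb E\Pi_Y\le\mathbb E\Pi_{Y_0}\,\mathbb E\Pi_{Y_1}+2^{-k_\ell}\|\Pi_{Y_0}-1\|_2\|\Pi_{Y_1}-1\|_2.$$

Telescoping gives $|\Pi_{Y_a}-1|\le e^{h/(2\kappa)}\sum_{t\in Y_a}|\alpha_t|$, so $\|\Pi_{Y_a}-1\|_2^2\le he^{h/\kappa}V_Y$. Moreover $\mathbb E\Pi_{Y_0}\mathbb E\Pi_{Y_1}\ge e^{-h/\kappa}$. Therefore
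$$\ln\mathbb E\Pi_Y\le\ln\mathbb E\Pi_{Y_0}+\ln\mathbb E\Pi_{Y_1}+he^{2h/\kappa}2^{-k_\ell}V_Y.$$
The coefficient of $V_Y$ is at most $2^{-\ell}\eta/400$. Sum this inequality over all runs of length at least two in the epoch, and use $\ln(1+\mathbb E\alpha_t)\le\mathbb E\alpha_t$ for single darts. ∎

**Proof of Theorem 4.** For large $N$ we have $D/N\le\eta/400$. Lemmas 14 and 18 then give (1), and Proposition 10 gives the tail bounds.

For the running time, note that $w_\ell=O(2^\ell/\kappa+\ell^2)$ for $\ell\le L$, that $w_{L+1}=O(D)$, and that $L=O(\log\log N)$. Lemma 12 gives the stated bound. ∎

### 3.3. Reducing the number of random bits

**Proof of Theorem 5.** Let $\nu=\psi+N$, and let $C_1$ be a sufficiently large constant depending on $C$. Take the sketch of Theorem 3 with its parameter $\varepsilon$ set to $1/2$, and modify it as follows.

1. Stop after $T=(C+3)N\lceil\log_2N\rceil$ rounds, and write a dummy symbol in any bin that is still empty.
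2. Truncate the offsets to $\lceil C_1\log_2\nu\rceil$ bits, and break ties by index.
3. Map the indices to a range of size $\Theta(\nu^{C_1})$ by multiply-shift universal hashing (Dietzfelbinger et al., 1997). Obtain the random choices of dart $(x,t)$ by applying the function of Fact 8 to the reduced index and $t$.

This uses $O(\nu^\varepsilon+\log d)$ random bits and $O(\nu)$ set-up time. Except with probability $O(\nu^{2-C_1})$, the reduction is injective on $\mathbf u\cup\mathbf v$ and the event of Fact 8 holds. The worst-case running time is $O(\nu^3)$, so the exceptional case adds only $O(1)$ to the expected time. From now on we condition on its not occurring, and fix the reduction.

*Circuits.* Each bit of $P_{x,t}$ is a parity of at most $L+1=O(\log\log N)$ hash bits, possibly negated. It therefore has a depth-two circuit of polylogarithmic size. Comparisons of offsets also have small circuits of constant depth. Consequently the following events have constant-depth circuits of size $\nu^{O(1)}$:

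- a given bin is empty after $t$ rounds;
- $P_{x,c}\in K_\ell$;
- the two sketches agree in a given bin;
- the event $\mathcal G$ that both $\mathbf u$ and $\mathbf v$ hit every bin within $T$ rounds, and no two darts of $\mathbf u\cup\mathbf v$ in the same round have equal truncated offsets.

So do conjunctions of these events. By Fact 9, all their probabilities are within $\zeta=\exp(-\ln^3\nu)$ of their values under fully random hash bits.

*Time and bias.* The proof of Lemma 12 bounds the running time by a deterministic term plus a combination of indicators of the first two kinds, of total weight $\nu^{O(1)}$. The expected time therefore remains $O(\psi+N)$.

Under fully random bits, $\mathcal G$ fails with probability at most $2Ne^{-T/N}+4T\psi^2\nu^{-C_1}\le N^{-C-1}$. On $\mathcal G$ the modified sketches coincide with the ideal ones. Adding $\zeta$ and the exceptional probability proves the claim about bias.

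*Tails.* Let $q$ be even, with $2\le q\le\min(\mu,(C+1)\ln N)$. Integrating the bound of Theorem 3 shows that the ideal sketch satisfies
$$\mathbb E(X-\mu)^q\le2(3\mu)^{q/2}(q/2)!+2\cdot3^qq!+N^qe^{-\sqrt N}\le4(9q\mu)^{q/2}+1.$$
Expand $(X-\mu)^q\mathbf 1_{\mathcal G}$ into indicators of conjunctions of the events above. The absolute values of the coefficients sum to at most $(2N)^q\le1/\zeta$. Hence, with the actual hash functions,
$$\mathbb E[(X-\mu)^q\mathbf 1_{\mathcal G}]\le4(9q\mu)^{q/2}+2\le(54q\mu)^{q/2}.$$

Let $q$ be the largest even integer not exceeding $\min(\delta^2\mu/400,(C+1)\ln N)$. Since $54e^2<400$, Markov's inequality gives
$$\Pr[\mathcal G\text{ and }|X-\mu|\ge\delta\mu]\le e^{-q}\le e^2\big(e^{-\delta^2\mu/400}+N^{-C-1}\big).$$
This also holds trivially when $q=0$. The excluded events have total probability $O(N^{-C-1})$, which completes the proof for large $N$. ∎

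## 4. Discussion

In the ideal hashing model, NestHash with XOR masks computes $N$ exact MinHash coordinates in expected time proportional to its input and output. It keeps the standard Chernoff bound down to failure probability $e^{-N^{1-\varepsilon}}$. The results are asymptotic. We have not optimised the constants, the proofs require very large $N$, and we report no experiments.

**Open Questions:** (i) Can the Chernoff bound be obtained for all $\delta$, with no additive term, in time $O(\psi+N)$, or is the factor $\log\log N$ in Theorem 4 necessary? (ii) Can the seed in Theorem 5 be made polylogarithmic while keeping linear time? (iii) How small can the mask parameter $b$ be made, and does the method pay off at the sketch lengths used in practice?
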